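\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Data Model}
\newtheorem{requirement}{Requirement}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\dU}{\dot{U}}
\newcommand{\aff}{\mathrm{aff}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp Guarantees for Clustering a Union of Linear Manifolds
Using Optimal Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies two subspace clustering algorithms, Matrix Factorization
based Clustering (MFC) and Innovation Pursuit (iPursuit). Rahmani gave a
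sufficient condition for the true connections in their adjacency matrices to
outweigh the false ones by a prescribed factor. We prove the same conclusion
under a weaker condition, and for evenly spread data we determine the exact
threshold for both algorithms. For MFC with $m$ clusters whose innovative
components have coherence $\phi$, the factor $\sqrt{1/m+\phi^2}$ in the known
condition is replaced by its square. We then pass from the quality of the
adjacency matrix to the correctness of the output. Given a fixed number of
$r$-dimensional subspaces with at least $Cr$ random points on each, $M_2$ in
total, MFC with an explicit spectral step labels every point correctly even
when the affinity between the subspaces is $1-C\sqrt{\log M_2/r}$. If every
subspace adds $C\sqrt{r\log M_2}$ dimensions to the sum of the others, no
condition on the angles is needed.
\end{abstract}

\section{Introduction}
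In subspace clustering, unlabeled points are drawn from several unknown linear
subspaces, and the task is to group them by subspace \cite{vidal}. The problem
is hardest when the subspaces share most of their dimensions. MFC
\cite{boult,costeira,kanatani} and iPursuit \cite{ipursuit,dsc} work well in
this regime. Rahmani \cite{rahmani} explained this with a guarantee that
involves the coherence of only those parts of the subspaces which lie outside
their common intersection. That analysis leaves open how far the guarantee is
from necessary, and whether the clusters are actually recovered.

\noindent\textbf{Summary of contributions:}

\noindent$\bullet$ Using the same parameters, we weaken the hypothesis of the
main theorem of \cite{rahmani} (Theorem~\ref{thm:det}). A second condition
(Theorem~\ref{thm:sharp}) is optimal for evenly spread data, for every number
of clusters and every possible coherence (Theorem~\ref{thm:converse}). For
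random subspaces, the ambient dimension required for a contrast $\kappa$ drops
from order $\kappa r(r-s)$ to order $r+\kappa(r-s)$, where $s$ is the dimension
of the intersection (Theorem~\ref{thm:full}).

\noindent$\bullet$ We prove exact clustering by MFC for subspaces in arbitrary
position, with affinity tending to one and a number of points linear in $r$
(Theorems~\ref{thm:exact} and~\ref{thm:innov}). The best earlier exact recovery
theorem we know of, for an efficient method, general subspaces and this sample
size, assumes affinity at most $1/2$ \cite{kss}.

\noindent$\bullet$ For independent innovative components, we find the threshold
below which iPursuit makes no false connection (Theorem~\ref{thm:ip}). The
shared part of a point may be nearly $m-1$ times as long as its innovative
part. The guarantee of \cite{lrl} requires this ratio to be at most one.

\subsection{Notation and Definitions}
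The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of
a matrix, $\|\cdot\|_p$ is the $\ell_p$-norm, and $\|\cdot\|_F$ is the Frobenius
norm, with inner product $\langle\cdot,\cdot\rangle$. The matrix $|X|$ holds the
absolute values of the entries of $X$, and $e_i$ is a standard basis vector.
Positive absolute constants are written $C,C',c_0$ and may change between
occurrences. The affinity of $r$-dimensional subspaces with orthonormal bases
$U_1,\dots,U_m$ is \cite{sc}
\[
\aff=\max_{k\ne l}\|U_k^TU_l\|_F/\sqrt r\in[0,1].
\]

\subsection{Data Model}
Throughout, $D\in\R^{M_1\times M_2}$ has $M_2=mn$ nonzero columns $d_i$, split
into $m\ge2$ clusters of $n$ points. The points of cluster $k$ form the matrix
$D_k$ and span an $r$-dimensional subspace $\calS_k$ with orthonormal basis
$U_k$. The cluster of $d_i$ is $k_i$. All results except
Theorems~\ref{thm:exact} and~\ref{thm:innov}(a) use the following model from
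\cite{rahmani}.

\begin{model}
There is an $s$-dimensional subspace $\calS$, $s<r$, with
$\calS_k\cap\calS_l=\calS$ whenever $k\ne l$. We write $U_k=[S,\dU_k]$, where
$S$ spans $\calS$ and $\dU_k$ spans the innovative component
$\dot\calS_k=\calS_k\cap\calS^\perp$. Thus
$d_i=S\alpha_i+\dU_{k_i}\beta_i$ with $\alpha_i\in\R^s$ and
$\beta_i\in\R^{r-s}$.
\end{model}

\section{Related Work}
Most guarantees for intersecting subspaces concern fixed subspaces and random
points. Those for sparse subspace clustering \cite{sc}, thresholding \cite{tsc}
and greedy methods \cite{park} require an affinity that vanishes as an inverse
power of $\log M_2$. Wang, Liu, So and Balzano \cite{kss} proved exact recovery
by the $K$-subspaces iteration under hypotheses that include $\aff\le1/2$. Li
and Gu \cite{ligu} showed that a dense graph tolerates affinity near one. For
two subspaces with $1-\aff^2\ge C(\log M_2/r)^{1/4}$, they bound the fraction of
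mislabeled points. Liu, Wang and Balzano \cite{lwb} allow any affinity below
one, but their theorem concerns global minimizers of the nonconvex
$K$-subspaces objective. Algebraic methods \cite{gpca} and sum-of-squares
methods for Gaussian mixtures \cite{abbks} also avoid affinity conditions. They
work with polynomials of higher degree, and their sample bounds are not linear
in the dimension.

\subsection{A Brief Overview of the Known Guarantees for MFC/iPursuit}
For $p\ge1$, an \emph{optimal direction} $c_i$ of $d_i$ is any solution of
\begin{equation}\label{eq:opt}
\min_c\ \|D^Tc\|_p\quad\text{subject to}\quad d_i^Tc=1 .
\end{equation}
The $i$th column of the adjacency matrix $A$ is $|D^Tc_i|$. The case $p=1$ is
iPursuit. MFC uses $A=|VV^T|$, where $VV^T$ is the orthogonal projector onto the
row space of $D$. Up to a scaling of each column, this is the case $p=2$
\cite[Lemma~1]{rahmani}. The points are usually normalized first. Our results
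hold with or without that step.

For independent subspaces, $VV^T$ is block diagonal \cite{costeira,kanatani}.
For intersecting subspaces, the closest works are \cite{rahmani}, which
establishes Requirement~\ref{req} below, and \cite{lrl}, which rules out false
connections for iPursuit. We recall their conditions next to the theorems that
improve them.

\section{Assessing a Spectral Clustering based Method}
Our first criterion is the one introduced in \cite{rahmani}. Fix a contrast
$\kappa>1$, and write $u=\kappa^{1/p}$.

\begin{requirement}\label{req}
For every $i$,
\[
\frac{\kappa}{m-1}\sum_{j:\,k_j\ne k_i}A_{ji}^p<\sum_{j:\,k_j=k_i}A_{ji}^p .
\]
\end{requirement}

As noted in \cite{rahmani}, this does not imply a correct output. Our second
criterion is therefore \emph{exact clustering}: the returned partition is the
true one. To prove it, the spectral step has to be specified. We use
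Algorithm~\ref{alg}, an adjacency spectral embedding with soft-thresholded
eigenvalues. Its only parameter is $m$.

\begin{algorithm}
\caption{MFC with an Explicit Spectral Step}\label{alg}
\textbf{Input.} The matrix $D$ and the number of clusters $m$.

\textbf{1.} Form $A=|VV^T|$.

\textbf{2.} Compute its eigenvalues $\mu_a$, with $|\mu_1|\ge|\mu_2|\ge\cdots$,
and orthonormal eigenvectors $q_a$.

\textbf{3.} Map point $i$ to
$\big((|\mu_a|-|\mu_{m+1}|)\,q_a(i)\big)_{a=1}^m\in\R^m$.

\textbf{4.} Starting from singletons, merge the two groups that contain the
closest pair of points, until $m$ groups remain.

\textbf{Output.} The $m$ groups.
\end{algorithm}

\section{Theoretical Studies}
We first describe the optimal directions, then give deterministic guarantees,
and then turn to random data. All proofs are in the appendices.

\begin{definition}\label{def}
Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest values of
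$\|D_j^Tz\|_p^p$ over all $j$ and all unit $z\in\calS_j$. Let
$\dot\Delta_{\max}$ be the largest value over all $j$ and all unit
$z\in\dot\calS_j$. Set
\[
\gamma=\Big(\frac{\dot\Delta_{\max}}{\Delta_{\min}}\Big)^{1/p},\qquad
\varepsilon=\sqrt{\Big(\frac{\Delta_{\max}}{\Delta_{\min}}\Big)^{2/p}-1},\qquad
\phi=\max_{j\ne k}\|\dU_j^T\dU_k\|,
\]
\[
\psi=\max_k\ \max_{\|y\|=1}\ \min\Big\{\max_{j\ne k}\|\dU_j^Tw\|\ :\
w\perp\calS,\ \dU_k^Tw=y\Big\}.
\]
\end{definition}

The quantities $\Delta_{\min}$, $\dot\Delta_{\max}$ and $\phi$ are those of
\cite{rahmani}. We have $1\le\gamma\le\sqrt{1+\varepsilon^2}$, and
$\varepsilon$ is small when the points are evenly spread. The parameter $\psi$
is the coherence that remains after the best choice of a direction $w$.

\begin{remark}\label{rem:psi}
The choice $w=\dU_ky$ shows that $\psi\le\phi<1$. If the innovative components
are linearly independent, then $\psi=0$, however small the angles between them
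are. Otherwise $\psi\ge1/(m-1)$. To see this, take a relation
$\sum_j\dU_jy_j=0$ whose longest coefficient $y_k$ has unit length, and multiply
it by the best $w$ for $y_k$.
\end{remark}

\subsection{The Structure of the Optimal Directions}
The proof in \cite{rahmani} compares the optimal cost of \eqref{eq:opt} with the
cost of a direction along the innovative part of $d_i$. We use such directions
to test the first-order optimality condition, which retains more information.

\begin{lemma}\label{lem:kkt}
Let $c$ be a positive multiple of an optimal direction of $d_i$. Write
$z_j=U_j^Tc=(x,y_j)\in\R^s\times\R^{r-s}$ and
$\nu_j=\Delta_{\min}^{-1/p}\|D_j^Tc\|_p$, so that $\|z_j\|\le\nu_j$. There are
$\lambda>0$ and $h_j=(\bar h_j,\dot h_j)\in\R^s\times\R^{r-s}$ such that, with
$0^0=1$,
\begin{equation}\label{eq:kkt}
\lambda d_i=\sum_{j=1}^m\nu_j^{p-1}U_jh_j,\qquad h_j^Tz_j=\nu_j,\qquad
\|\dot h_j\|\le\gamma .
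\end{equation}
Moreover, $\|h_j-z_j/\nu_j\|\le\varepsilon$ whenever $\nu_j>0$.
\end{lemma}

\subsection{A Sharp Analysis for MFC and iPursuit}
The main theorem of \cite{rahmani} (Theorem~2 there) derives
Requirement~\ref{req} from
\begin{equation}\label{eq:old}
\min_i\frac{\|\beta_i\|^p}{\|d_i\|^p}>
\gamma^p\kappa\,\frac{1+(m-1)\phi^p}{\kappa+m-1}.
\end{equation}
We read the conditions of \cite{rahmani} as strict inequalities, since the
requirement is strict.

\begin{theorem}\label{thm:det}
Let $D$ follow Data Model 1, and let $p\ge1$. If for every $i$
\begin{equation}\label{eq:new}
(\kappa+m-1)\|\beta_i\|>\gamma\big(u^{p-1}+(m-1)\psi\big)
\min\big\{u\|d_i\|,\ \|\alpha_i\|+u\|\beta_i\|\big\},
\end{equation}
then Requirement~\ref{req} holds for every choice of optimal directions.
\end{theorem}

Condition \eqref{eq:old} implies \eqref{eq:new}. Indeed, $\psi\le\phi$, and by
H\"older's inequality
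\[
u^{p-1}+(m-1)\psi\le(\kappa+m-1)^{1-1/p}\big(1+(m-1)\psi^p\big)^{1/p}.
\]
The same computation with $\psi=0$ shows that Theorem~\ref{thm:det} contains
\cite[Theorem~5]{rahmani}, which treats independent innovative components, and
removes the angle factor from it. The gain is more than a constant. For $p=2$,
$\psi=0$ and $m\ge2\gamma\kappa$, it is enough that
$\|\beta_i\|/\|\alpha_i\|>2\gamma\sqrt\kappa/m$, while \eqref{eq:old} needs a
ratio of order $\gamma\sqrt{\kappa/m}$ even if $\phi=0$.

To reach the exact threshold we also use $\varepsilon$. For $\delta\ge0$, put
\begin{align*}
\chi^2&=\frac{(1+\delta^2)^{-1}-\psi^2u^2}{1-\psi^2},\\
T_1&=u^{p-1}\Big(\delta+\sqrt{1-\chi^2/u^2}\Big)
 +(m-1)\psi\Big(\delta+\sqrt{1-\chi^2}\Big),\\
T_2&=\chi\,(u^{p-2}+m-1)-\delta\,(u^{p-1}+m-1).
\end{align*}
Define $\tau(u,\psi,\delta)=T_1/T_2$ if $\chi^2>0$ and $T_2>0$, where $\chi$ is
the positive root. Otherwise let $\tau(u,\psi,\delta)=\infty$.

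\begin{theorem}\label{thm:sharp}
Let $D$ follow Data Model 1, and let $1\le p\le2$ and $\delta\ge\varepsilon$. If
\[
\min_i\ \|\beta_i\|/\|\alpha_i\|>\tau(u,\psi,\delta),
\]
then Requirement~\ref{req} holds for every choice of optimal directions. The
statement remains true with $\phi$ in place of $\psi$.
\end{theorem}

For $\delta=0$ and $\psi u<1$, the threshold is
\begin{equation}\label{eq:tau}
\tau(u,\psi,0)=\sqrt{\frac{u^2-1}{1-\psi^2u^2}}\cdot
\frac{u^{p-2}+(m-1)\psi^2}{u^{p-2}+m-1}.
\end{equation}
It cannot be lowered for any value of $\psi$ allowed by Remark~\ref{rem:psi}.

\begin{theorem}\label{thm:converse}
Let $1\le p\le2$ and $1\le s<r$, and let $\psi_0=0$ or $1/(m-1)\le\psi_0<1$.
There are subspaces as in Data Model 1, with $\phi=\psi=\psi_0$, that have the
following property. If $d=S\alpha+\dU_1\beta$ satisfies
$\|\beta\|/\|\alpha\|<\tau(u,\psi_0,0)$, then Requirement~\ref{req} fails for
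every data matrix on these subspaces that has $d$ in its first cluster and has
small enough $\varepsilon$. For $\psi_0=0$, every arrangement with independent
innovative components has this property.
\end{theorem}

For MFC with $\varepsilon=0$ and $\kappa\phi^2<1$, the thresholds on
$\|\beta_i\|/\|\alpha_i\|$ given by \eqref{eq:old} and by \eqref{eq:tau} are,
respectively,
\[
\sqrt{\frac{\kappa}{1-\kappa\phi^2}}\ \sqrt{\frac{1+(m-1)\phi^2}{m-1}}
\qquad\text{and}\qquad
\sqrt{\frac{\kappa-1}{1-\kappa\psi^2}}\ \ \frac{1+(m-1)\psi^2}{m}.
\]
For example, take $m=10$, orthogonal innovative components, and
$\min_i\|\beta_i\|/\|\alpha_i\|=1/2$. Then \eqref{eq:old} certifies
$\kappa<9/4$, Theorem~\ref{thm:det} certifies $\kappa<81/4$, and
Theorem~\ref{thm:sharp} gives the true limit $\kappa<26$. For iPursuit with
$\psi=0$, the threshold \eqref{eq:tau} stays below $1/(m-1)$ for all $\kappa$.

\subsection{Probabilistic Guarantees}
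We first draw the points at random, and then the subspaces as well.

\begin{assumption}\label{asm}
We have $r\ge3$ and $d_i=U_{k_i}g_i$, where the $g_i\in\R^r$ are independent.
They are either all standard Gaussian, or all uniform on the sphere of radius
$\sqrt r$.
\end{assumption}

Up to a common scale, the second case is the first after normalization.

\begin{theorem}\label{thm:semi}
Suppose Data Model 1 and Assumption~\ref{asm} hold, $1\le p\le2$ and
$\delta>0$. There is $C_\delta$, depending only on $\delta$, such that if
$n\ge C_\delta(r+\log M_2)$ and
\begin{equation}\label{eq:semi}
\frac{\sqrt{r-s-1}-2\sqrt{\log M_2}}{\sqrt s+2\sqrt{\log M_2}}
>\tau(u,\psi,\delta),
\end{equation}
then Requirement~\ref{req} holds with probability at least $1-3/M_2$.
\end{theorem}

\begin{theorem}\label{thm:full}
Let the $\dot\calS_k$ be drawn independently and uniformly among the
$(r-s)$-dimensional subspaces of $\calS^\perp$, let the points follow
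Assumption~\ref{asm}, and let $1\le p\le2$. If $n\ge Cr$, $r-s\ge C\log M_2$,
\[
M_1\ge C\big(r+\kappa^{2/p}(r-s)\big)\qquad\text{and}\qquad
m\ge C\kappa^{1-1/p}\sqrt{r/(r-s)},
\]
then Requirement~\ref{req} holds with probability at least $1-4/M_2$.
\end{theorem}

For $p=2$ and $s\ge r/2$, the corresponding result \cite[Theorem~4]{rahmani}
requires $M_1\ge\kappa r(r-s)$ and $m-1\ge\kappa s/(r-s)$. So the bound on $M_1$
becomes linear in the dimensions, and the bound on $m$ is reduced to the order
of its square root.

We now turn to exact clustering, and drop Data Model 1. Work inside
$\calS_1+\dots+\calS_m$, where $\Sigma=\sum_kU_kU_k^T$ is invertible, and define
\begin{equation}\label{eq:zeta}
W_k=\Sigma^{-1/2}U_k,\qquad Q_k=W_kW_k^T,\qquad
\zeta=\min_{k\ne l}\ \min_{t\in\R}\ \frac{\|Q_k-tQ_l\|_F^2}{\|Q_k\|_F}.
\end{equation}
The $Q_k$ are the covariances of the clusters after whitening, and they sum to
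$I$. The number $\zeta$ measures how far they are from being proportional.
Whitening, and Frobenius separation of covariances, are familiar from the study
of Gaussian mixtures \cite{bv,abbks}.

\begin{theorem}\label{thm:exact}
Let $\calS_1,\dots,\calS_m$ be any $r$-dimensional subspaces, and let the points
follow Assumption~\ref{asm}. If
\begin{equation}\label{eq:exact}
n\ge Cr\qquad\text{and}\qquad\zeta\ge C\big(m+\sqrt{\log M_2}\big),
\end{equation}
then Algorithm~\ref{alg} clusters the data exactly with probability at least
$1-1/M_2$. The condition on $\zeta$ holds in particular if
\begin{equation}\label{eq:aff}
1-\aff^2\ge Cm^2\big(m+\sqrt{\log M_2}\big)/\sqrt r .
\end{equation}
\end{theorem}

The proof rests on the fact that $VV^T$ is an $O(n^{-1/2})$-Lipschitz function
of the coefficients $g_i$ on an event of high probability, whatever the
subspaces are. This controls $A$ in spectral norm, in the way that Amini and
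Razaee \cite{amini} control Lipschitz kernel matrices. Soft thresholding of the
spectrum, known from matrix completion \cite{ccs}, preserves the Lipschitz
property. Since the points of a cluster are exchangeable, a bound on the average
embedding error then yields a bound for every point.

\subsection{With the Innovation Assumption}
When each subspace has directions outside the sum of the others, the angles can
be removed from the guarantees.

\begin{theorem}\label{thm:ip}
Let $D$ follow Data Model 1 with linearly independent innovative components, and
let $p=1$. If
\begin{equation}\label{eq:ip}
\gamma\max_i\frac{\|\alpha_i\|}{\|\beta_i\|}+\varepsilon<m-1,
\end{equation}
then $A_{ji}=0$ whenever $k_j\ne k_i$. If also $n\ge2r-1$ and any $r$ points of a
cluster are linearly independent, then the connected components of the graph of
$A+A^T$ are exactly the clusters.
\end{theorem}

The constant $m-1$ is optimal as $\varepsilon\to0$. This follows from
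Theorem~\ref{thm:converse}, because $\tau(u,0,0)\to1/(m-1)$ as $u\to\infty$ when
$p=1$. The hypotheses of \cite[Theorem~1]{lrl} force independent innovative
components, $\|\alpha_i\|\le\|\beta_i\|$, and
$\sqrt{1+\varepsilon^2}\,(1+\|\alpha_i\|/\|\beta_i\|)\le\sqrt{m-1}$. They
therefore imply \eqref{eq:ip}.

\begin{theorem}\label{thm:innov}
Let the points follow Assumption~\ref{asm} with $n\ge Cr$. Algorithm~\ref{alg}
clusters the data exactly with probability at least $1-1/M_2$ in each of the
following cases.

(a) For every $k$,
$\ \dim\sum_j\calS_j-\dim\sum_{j\ne k}\calS_j\ge C\sqrt r\,(m+\sqrt{\log M_2})$.

(b) Data Model 1 holds, the innovative components are linearly independent, and
\[
\frac{r-s}{\sqrt{r-s+s/m^2}}\ge C\big(m+\sqrt{\log M_2}\big).
\]
\end{theorem}

Thus MFC separates two subspaces that share all but $C\sqrt{r\log M_2}$ of their
dimensions, even if their remaining principal angles are arbitrarily small.

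\subsection{Comparison with Other Algorithms}
For fixed $m$, condition \eqref{eq:aff} asks that $1-\aff^2$ be at least of
order $(\log M_2/r)^{1/2}$. This goes beyond the range $\aff\le1/2$ of
\cite{kss}. Compared with \cite[Theorem~1]{ligu}, the exponent improves from
$1/4$ to $1/2$, and a small fraction of errors becomes no error.
Theorem~\ref{thm:innov} covers subspaces whose affinity is arbitrarily close to
one, which neither result allows.

\begin{remark}
Theorem~\ref{thm:exact} does not supersede these works in every regime. Since
$\zeta\le\sqrt r$, it needs $r$ to be at least of order $m^2+\log M_2$, and
\eqref{eq:aff} needs $m=O(r^{1/6})$. For many well separated subspaces,
\cite{tsc} applies and Theorem~\ref{thm:exact} may not. Also, \cite{ligu} allows
noise and $n<r$, which we do not treat.
\end{remark}

\subsection*{Conclusion}
For evenly spread data, \eqref{eq:tau} is the exact threshold for
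Requirement~\ref{req}, for both MFC and iPursuit. For random points, MFC
recovers the clusters exactly even when the subspaces nearly coincide. We have
not determined the optimal dependence of the threshold on $\varepsilon$, or that
of \eqref{eq:exact} on $m$. Theorem~\ref{thm:exact} concerns the spectral step
of Algorithm~\ref{alg}, and sparsified graphs would need a separate argument.

\appendices
\section{Proofs of the Presented Theoretical Results}
In the deterministic proofs we fix $i$ and write $d,\alpha,\beta,k$ for
$d_i,\alpha_i,\beta_i,k_i$.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:kkt}.}
The norm $N_j(z)=\Delta_{\min}^{-1/p}\|D_j^TU_jz\|_p$ on $\R^r$ satisfies
\[
\|z\|\le N_j(z)\le\sqrt{1+\varepsilon^2}\,\|z\|,\qquad N_j((0,y))\le\gamma\|y\|.
\]
By homogeneity, $c$ minimizes the convex function $\sum_jN_j(U_j^Tc)^p$ among
vectors with the same inner product with $d$. The Lagrange condition gives the
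first identity in \eqref{eq:kkt}, where $h_j$ is a subgradient of $N_j$ at
$z_j$. A subgradient of a norm satisfies $h_j^Tz_j=N_j(z_j)=\nu_j$ and
$h_j^Tz\le N_j(z)$ for all $z$. Hence $\|\dot h_j\|\le\gamma$ and
$\|h_j\|^2\le1+\varepsilon^2$. For $\nu_j>0$,
\[
\|h_j-z_j/\nu_j\|^2=\|h_j\|^2-2+\|z_j\|^2/\nu_j^2\le\varepsilon^2 .
\]
Multiplying the first identity by $c$ gives
\begin{equation}\label{eq:lambda}
\lambda\,d^Tc=\sum_j\nu_j^p .
\end{equation}
Since $d^Tc>0$, we have $\nu_k>0$ and $\lambda>0$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:det}.}
By \eqref{eq:new}, $\beta\ne0$. Suppose column $i$ violates the requirement, so
that $0<\nu_k^p\le\frac{\kappa}{m-1}\sum_{j\ne k}\nu_j^p$. Scale $c$ so that
\begin{equation}\label{eq:scale}
\sum_{j\ne k}\nu_j^p=m-1,\qquad v:=\nu_k\le u .
\end{equation}
Then $\|x\|\le\min_j\nu_j\le1$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
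\sum_{j\ne k}\nu_j^t\le m-1\quad(0\le t\le p),\qquad
\sum_{j\ne k}\nu_j^t\ge m-1\quad(t\le0).
\end{equation}
By the definition of $\psi$, there is $w\perp\calS$ with
$\dU_k^Tw=\beta/\|\beta\|$ and $\|\dU_j^Tw\|\le\psi$ for $j\ne k$. Multiplying
\eqref{eq:kkt} by $w$ yields
\begin{equation}\label{eq:test}
\lambda\|\beta\|\le v^{p-1}\|\dot h_k\|+\psi\sum_{j\ne k}\nu_j^{p-1}\|\dot h_j\|.
\end{equation}
The right side is at most $\gamma(v^{p-1}+(m-1)\psi)$. Next,
$d^Tc=\alpha^Tx+\beta^Ty_k$ with $\|(x,y_k)\|\le v$ and $\|x\|\le1$. So
$d^Tc\le\min\{v\|d\|,\|\alpha\|+v\|\beta\|\}$. Multiply these two bounds and use
\eqref{eq:lambda}, which reads $\lambda d^Tc=v^p+m-1$. The result is
\[
(m-1)\|\beta\|\le\gamma\big(v^{p-1}+(m-1)\psi\big)
\min\{v\|d\|,\ \|\alpha\|+v\|\beta\|\}-v^p\|\beta\| .
\]
Because $\gamma\ge1$ and $\|d\|\ge\|\beta\|$, the right side is the minimum of
two nondecreasing functions of $v$. The inequality therefore also holds at
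$v=u$, which contradicts \eqref{eq:new}. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:sharp}.}
The hypothesis implies $\chi>0$, $T_2>0$ and $T_2\|\beta\|>T_1\|\alpha\|$.
Suppose column $i$ violates the requirement, and scale $c$ as in
\eqref{eq:scale}.

We first show that $\|x\|\ge\chi$. Choose $w'\perp\calS$ with $\dU_k^Tw'=y_k$
and $\|\dU_j^Tw'\|\le\psi\|y_k\|$ for $j\ne k$. The vectors $c'=Sx+w'$ and $c$
have the same projection on $\calS_k$. So they have the same inner product with
$d$ and the same cost on cluster $k$. By optimality, the cost of $c$ on the
other clusters is at most that of $c'$:
\[
m-1\le(m-1)\big[(1+\delta^2)(\|x\|^2+\psi^2\|y_k\|^2)\big]^{p/2}.
\]
Inserting $\|y_k\|^2\le u^2-\|x\|^2$ gives $\|x\|\ge\chi$. In particular,
$\nu_j\ge\chi>0$ for all $j$.

Next we bound $\lambda\|\beta\|$ from above. By Lemma~\ref{lem:kkt},
$\|\dot h_j\|\le\delta+\|y_j\|/\nu_j\le\delta+\sqrt{1-\chi^2/\nu_j^2}$. Since
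$0\le2p-2\le p$, the Cauchy--Schwarz inequality and \eqref{eq:jensen} give
\[
\sum_{j\ne k}\nu_j^{p-1}\sqrt{1-\chi^2/\nu_j^2}
\le\Big(\sum_{j\ne k}\nu_j^{2p-2}\Big)^{1/2}
\Big(\sum_{j\ne k}(1-\chi^2\nu_j^{-2})\Big)^{1/2}\le(m-1)\sqrt{1-\chi^2}.
\]
With \eqref{eq:test} and $v\le u$, this proves $\lambda\|\beta\|\le T_1$.

Finally, multiply \eqref{eq:kkt} by $Sx/\|x\|$ and use
$\|\bar h_j-x/\nu_j\|\le\delta$:
\[
\lambda\|\alpha\|\ge\sum_j\nu_j^{p-1}\Big(\frac{\|x\|}{\nu_j}-\delta\Big)
\ge\chi\sum_j\nu_j^{p-2}-\delta\sum_j\nu_j^{p-1}\ge T_2 .
\]
The last step uses \eqref{eq:jensen}, $v\le u$ and $1\le p\le2$. Thus
$T_2\|\beta\|\le\lambda\|\alpha\|\|\beta\|\le T_1\|\alpha\|$, a contradiction.
We used $\psi$ only as an upper bound smaller than one, so $\phi$ may replace
it. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:converse}.}
Let $y$ be a unit vector with $\beta=\|\beta\|y$. We first find the subspaces
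and a vector $w\perp\calS$ such that
\begin{equation}\label{eq:w}
\dU_1^Tw=y,\qquad\dU_j^Tw=\psi_0y\ \ (j\ge2),\qquad
\sum_{j\ge2}\dU_j\dU_j^Tw=(m-1)\psi_0^2\,\dU_1y .
\end{equation}
For $\psi_0=0$, such a $w$ exists whenever the innovative components are
independent, and orthogonal ones have $\phi=0$.

For $\psi_0>0$ we have $m\ge3$. Take unit vectors $f_2,\dots,f_m\in\R^{m-1}$
orthogonal to $e_1$, with sum zero and pairwise inner products $-1/(m-2)$. Set
$b_1=e_1$ and $b_j=\psi_0e_1+\sqrt{1-\psi_0^2}\,f_j$, and let
$\dU_j=b_j\otimes I_{r-s}$ in $\calS^\perp=\R^{(m-1)(r-s)}$. Then
$b_1^Tb_j=\psi_0$. For distinct $j,l\ge2$, the number
$b_j^Tb_l=\psi_0^2-(1-\psi_0^2)/(m-2)$ lies in $[-\psi_0,\psi_0]$, because
$\psi_0\ge1/(m-1)$. So $\phi=\psi_0<1$. The identity
$\sum_{j\ge2}\dU_j=(m-1)\psi_0\dU_1$ shows that $\psi\ge\psi_0$, hence
$\psi=\psi_0$. It also shows that $w=\dU_1y$ satisfies \eqref{eq:w}.

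Now consider minimizing $\Phi(c)=\sum_j\|U_j^Tc\|^p$ subject to $d^Tc=1$. The
function $v\mapsto\tau(v,\psi_0,0)$ is continuous on $[1,1/\psi_0)$ and vanishes
at $1$. If $\psi_0>0$, it tends to infinity at $1/\psi_0$. So it equals
$\|\beta\|/\|\alpha\|$ at some $v\in[1,u)$ with $\psi_0v<1$. Put
\[
c^\circ=\sqrt{1-\psi_0^2v^2}\ \frac{S\alpha}{\|\alpha\|}+\sqrt{v^2-1}\ w .
\]
Then $\|U_1^Tc^\circ\|^2=v^2(1-\psi_0^2)$, and $\|U_j^Tc^\circ\|^2=1-\psi_0^2$
for $j\ge2$. By \eqref{eq:w}, $\nabla\Phi(c^\circ)$ is a positive multiple of
\[
\sqrt{1-\psi_0^2v^2}\,(v^{p-2}+m-1)\frac{S\alpha}{\|\alpha\|}
+\sqrt{v^2-1}\,\big(v^{p-2}+(m-1)\psi_0^2\big)\dU_1y ,
\]
which is a positive multiple of $d$ by the choice of $v$. By convexity and
homogeneity, $c^\circ/d^Tc^\circ$ is a minimizer. The function $\|z\|^p$ is
strictly convex on an affine hyperplane that misses the origin. So all
minimizers have the same $U_1^Tc$, and hence the same value of
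$\sum_{j\ge2}\|U_j^Tc\|^p$. They all satisfy
\begin{equation}\label{eq:fail}
\|U_1^Tc\|^p=\frac{v^p}{m-1}\sum_{j\ge2}\|U_j^Tc\|^p
<\frac{\kappa}{m-1}\sum_{j\ge2}\|U_j^Tc\|^p .
\end{equation}

Suppose the requirement held along a sequence of data matrices containing $d$,
with $\varepsilon\to0$. We may take the optimal directions of $d$ in
$\sum_j\calS_j$, where $\Phi^{1/p}$ is a norm. Since
$\Phi(c)\le\sum_jN_j(U_j^Tc)^p\le(1+\varepsilon^2)^{p/2}\Phi(c)$, these
directions are bounded, and a subsequence converges to a minimizer of $\Phi$
subject to $d^Tc=1$. Passing to the limit in the requirement contradicts
\eqref{eq:fail}. \qed

\medskip\noindent\textbf{Standard probabilistic facts.}
The next proofs use the following facts, valid in both cases of
Assumption~\ref{asm}.

(F1) If $f$ is an $L$-Lipschitz function of $(g_1,\dots,g_{M_2})$ in the
Euclidean norm, then $\Prob(|f-\E f|>t)\le2e^{-c_0t^2/L^2}$. In the Gaussian
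case, each one-sided tail is at most $e^{-t^2/(2L^2)}$. See
\cite[Ch.~2]{ledoux}. In the spherical case the constant is absolute because the
product of the spheres has Ricci curvature $(r-2)/r\ge1/3$.

(F2) If $n'\ge Cr$, then a sum of $n'$ of the matrices $g_ig_i^T$ has all its
eigenvalues in $[3n'/4,5n'/4]$ with probability at least $1-2e^{-c_0n'}$
\cite[Theorem~5.39]{vershynin}.

(F3) The unit sphere of $\R^a$ has an $\eta$-net of size at most
$(1+2/\eta)^a$. The norm of a matrix $M$ is at most twice the maximum of
$|z^TMz'|$ over $1/4$-nets. If $M$ is symmetric, one may take $z=z'$
\cite[Section~5.2.2]{vershynin}.

(F4) By rotation invariance, $\E|g_i^Tz|=\omega\|z\|$, where
$\omega\in[\sqrt{2/\pi},1]$ does not depend on $z$. For symmetric $H$, the form
$g_i^THg_i$ has mean $\tr H$ and variance at most $2\|H\|_F^2$. Indeed, its
second moment is $(\tr H)^2+2\|H\|_F^2$ in the Gaussian case, and $r/(r+2)$
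times that in the spherical case.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:semi}.}
Write $D_j=U_jG_j$. For a unit vector $z$, the variable $\|G_j^Tz\|_p$ is
$n^{1/p-1/2}$-Lipschitz. Its mean $\mu$ does not depend on $j$ or $z$, and
$\mu\ge n^{1/p-1}\E\|G_j^Tz\|_1=\omega n^{1/p}$. By (F1) and (F3), it lies within
$\eta\mu$ of $\mu$ for all $j$ and all $z$ in an $\eta$-net, except with
probability $2m(1+2/\eta)^re^{-c_0\eta^2n}$. On that event, the triangle
inequality gives
\[
\Delta_{\max}^{1/p}\le\frac{1+\eta}{1-\eta}\,\mu,\qquad
\Delta_{\min}^{1/p}\ge(1-\eta)\mu-\eta\Delta_{\max}^{1/p}.
\]
Choose $\eta$ small in terms of $\delta$, and then $C_\delta$ large. We get
$\varepsilon\le\delta$ with probability at least $1-1/M_2$.

The ratios $\|\beta_i\|/\|\alpha_i\|$ have the same law in both cases, so take
the $g_i$ Gaussian. Then $\E\|\alpha_i\|\le\sqrt s$ and
$\E\|\beta_i\|\ge\sqrt{r-s-1}$. By (F1) with $t=2\sqrt{\log M_2}$, all the
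ratios are at least the left side of \eqref{eq:semi}, except with probability
$2/M_2$. Theorem~\ref{thm:sharp} now applies. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:full}.}
Take the bases $\dU_j$ uniformly distributed. For unit $z,z'$ and $j\ne k$, the
variable $z^T\dU_j^T\dU_kz'$ is distributed as one coordinate of a uniform unit
vector in $\R^{M_1-s}$. Its absolute value exceeds $t$ with probability at most
$2e^{-(M_1-s)t^2/2}$. By (F3),
\[
\Prob(\phi>2t)\le2m^2\,81^{r-s}e^{-(M_1-s)t^2/2}.
\]
As $r-s\ge\log M_2$ and $M_1\ge2s$, we have $\psi\le\phi\le C'\sqrt{(r-s)/M_1}$
with probability at least $1-1/M_2$.

Condition on such subspaces, and take $\delta=0.1$. For large $C$ we have
$\phi u\le1/2$, so Data Model 1 holds, and also $u^{p-1}\le m-1$. It follows
that $\chi\ge0.8$, $T_2\ge0.6(m-1)$ and $T_1\le1.1(u^{p-1}+(m-1)\psi)$. Hence,
for large $C$,
\[
\tau(u,\psi,0.1)\le2\Big(\frac{u^{p-1}}{m-1}+\psi\Big)
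<\frac14\sqrt{\frac{r-s}{r}} .
\]
The left side of \eqref{eq:semi} is at least $\frac14\sqrt{(r-s)/r}$, since
$r-s\ge C\log M_2$. Theorem~\ref{thm:semi} finishes the proof. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:exact}.}
Each $Q_k$ has rank $r$ and $0\preceq Q_k\preceq I$. So
$\zeta\le\|Q_k\|_F\le\sqrt r$, and \eqref{eq:exact} gives $n\ge C^3\log M_2$.
Any term $me^{-c_0n}$ is therefore at most $M_2^{-5}$ when $C$ is large. We use
the following lemma, which is proved in Appendix~\ref{app:b}.

\begin{lemma}\label{lem:gap}
Let $\bar a_{kl}=\E A_{ij}$ for distinct $i,j$ with $k_i=k$ and $k_j=l$. Under
\eqref{eq:exact}, for all $k\ne l$,
\[
n(\bar a_{kk}+\bar a_{ll}-2\bar a_{kl})\ge c_0\zeta-C'.
\]
\end{lemma}

\emph{Step 1: $A$ is Lipschitz.} Order the points by cluster and write
$D_k=U_kG_k$. Let $G$ be the block diagonal matrix with blocks $G_k$, let
$W=[W_1,\dots,W_m]$, and put $X=\Sigma^{-1/2}D=WG$. Then $WW^T=I$, and $R=VV^T$
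is the projector onto the row space of $X$. Let $\calG$ be the event that
$G_kG_k^T\succeq(n/2)I$ for all $k$. By (F2), $\Prob(\calG^c)\le2M_2^{-5}$. On
$\calG$ we have $XX^T\succeq(n/2)I$.

Take two outcomes $G,G'$ in $\calG$, with associated matrices $X,R$ and $X',R'$.
Since $(I-R')X'^T=0$,
\[
(I-R')R=(I-R')(X-X')^T(XX^T)^{-1}X ,
\]
so $\|(I-R')R\|_F\le\sqrt{2/n}\,\|G-G'\|_F$. For orthogonal projectors,
$\|R-R'\|_F^2=\|(I-R')R\|_F^2+\|(I-R)R'\|_F^2$. Therefore
\begin{equation}\label{eq:lip}
\|A-A'\|_F\le\|R-R'\|_F\le\frac2{\sqrt n}\|G-G'\|_F .
\end{equation}

Write $\Prob_\calG$ and $\E_\calG$ for probability and expectation conditional
on $\calG$. A real function $f$ that is $L$-Lipschitz on $\calG$ has an
$L$-Lipschitz extension $\tilde f$ to the whole space. By (F1),
$\Prob_\calG(|f-\E\tilde f|>t)\le4e^{-c_0t^2/L^2}$. Integration gives
$|\E_\calG f-\E\tilde f|\le C'L$, and so
\begin{equation}\label{eq:conc}
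\Prob_\calG(|f-\E_\calG f|>t)\le C'e^{-c_0t^2/L^2}.
\end{equation}
Also, $\Prob_\calG$ is invariant under permutations of the points within a
cluster.

\emph{Step 2: $A$ is close to a block matrix.} Define $a_{kl}$ like
$\bar a_{kl}$, with $\E_\calG$ in place of $\E$. Let $B_{ij}=a_{k_ik_j}$ for all
$i,j$. Then $B$ has rank at most $m$. The entries of $A$ lie in $[0,1]$, so
$\E_\calG A-B$ is a diagonal matrix of norm at most one. For unit $z$, the
function $z^TAz$ is $2/\sqrt n$-Lipschitz by \eqref{eq:lip}. By \eqref{eq:conc}
and (F3),
$\Prob_\calG(\|A-\E_\calG A\|>t)\le C'9^{M_2}e^{-c_0nt^2}$. Since $M_2=mn$,
integration gives
\begin{equation}\label{eq:op}
\E_\calG\|A-B\|^2\le C'm .
\end{equation}

\emph{Step 3: every embedded point is close to its center.} Let
$\varphi_\theta(t)=\operatorname{sign}(t)(|t|-\theta)_+$, and put
$\hat A=\varphi_\theta(A)$ with $\theta=|\mu_{m+1}|$, the function being applied
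to the eigenvalues. The distance between the embedded points $i$ and $j$ is
$\|\hat A(e_i-e_j)\|$. Because $B$ has rank at most $m$, we have
$\theta\le\|A-B\|$. Hence $\|\hat A-B\|\le2\|A-B\|$. The rank of $\hat A-B$ is
at most $2m$, so \eqref{eq:op} gives $\E_\calG\|\hat A-B\|_F^2\le C'm^2$. The
variables $F_i=\|(\hat A-B)e_i\|$ have the same law for the $n$ indices of a
cluster. Therefore
\[
\E_\calG F_i\le(\E_\calG F_i^2)^{1/2}\le C'm/\sqrt n .
\]

To pass to all points at once, we check that $F_i$ is Lipschitz. If $A'$ has
eigenpairs $(\mu_b',q_b')$, then for fixed $\theta$
\[
\|\varphi_\theta(A)-\varphi_\theta(A')\|_F^2
=\sum_{a,b}\big(\varphi_\theta(\mu_a)-\varphi_\theta(\mu_b')\big)^2(q_a^Tq_b')^2
\le\|A-A'\|_F^2 .
\]
With $\theta'=|\mu'_{m+1}|$, Weyl's inequality for singular values gives
$\|\varphi_\theta(A')-\varphi_{\theta'}(A')\|\le|\theta-\theta'|\le\|A-A'\|$.
So $\|\hat A-\hat A'\|\le2\|A-A'\|_F$, and $F_i$ is $4/\sqrt n$-Lipschitz on
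$\calG$. By \eqref{eq:conc}, a union bound and the estimate of
$\Prob(\calG^c)$, with probability at least $1-1/M_2$,
\begin{equation}\label{eq:row}
\max_iF_i\le C'\big(m+\sqrt{\log M_2}\big)/\sqrt n .
\end{equation}

\emph{Step 4: the centers are far apart.} We have
$|a_{kl}-\bar a_{kl}|\le\Prob(\calG^c)\le1/n$. If $k_i=k\ne l=k_j$, then
Lemma~\ref{lem:gap} gives
\[
\|B(e_i-e_j)\|\ge\sqrt{n\big[(a_{kk}-a_{kl})^2+(a_{ll}-a_{kl})^2\big]}
\ge\sqrt{\frac n2}\,(a_{kk}+a_{ll}-2a_{kl})\ge\frac{c_0\zeta-C'}{\sqrt n}.
\]
If $k_i=k_j$, then $B(e_i-e_j)=0$. The constants $c_0,C'$ do not depend on $C$.
For large $C$, the last bound exceeds $4\max_iF_i$ on the event \eqref{eq:row}.
Every distance within a cluster is then smaller than every distance between
clusters, so Step~4 of Algorithm~\ref{alg} returns the true partition.

It remains to justify \eqref{eq:aff}. We have
$U_kU_k^T-tU_lU_l^T=\Sigma^{1/2}(Q_k-tQ_l)\Sigma^{1/2}$ and $\|\Sigma\|\le m$.
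Hence
\[
m^2\|Q_k-tQ_l\|_F^2\ge\|U_kU_k^T-tU_lU_l^T\|_F^2
\ge\|(I-U_lU_l^T)U_k\|_F^2\ge r(1-\aff^2).
\]
With $\|Q_k\|_F\le\sqrt r$, this gives $\zeta\ge\sqrt r\,(1-\aff^2)/m^2$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:ip}.}
For $p=1$, the components of \eqref{eq:kkt} in $\calS$ and $\calS^\perp$ read
$\lambda\alpha=\sum_j\bar h_j$ and $\lambda\dU_k\beta=\sum_j\dU_j\dot h_j$. By
independence, $\dot h_k=\lambda\beta$ and $\dot h_j=0$ for $j\ne k$. Thus
$\lambda\le\gamma/\|\beta\|$, and $\nu_j=\bar h_j^Tx$ for $j\ne k$.
Lemma~\ref{lem:kkt} also gives $\bar h_k^Tx\ge-\varepsilon\|x\|$. Consequently
\[
(m-1)\|x\|\le\sum_{j\ne k}\nu_j=\lambda\alpha^Tx-\bar h_k^Tx
\le\Big(\gamma\frac{\|\alpha\|}{\|\beta\|}+\varepsilon\Big)\|x\| .
\]
By \eqref{eq:ip}, $x=0$, and then $\nu_j=0$ for all $j\ne k$. So there is no
false connection.

Under the additional hypothesis, $c_i$ is orthogonal to at most $r-1$ points of
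its own cluster, since it is not orthogonal to $d_i$. As $n>2(r-1)$, any two
columns of $A$ from the same cluster are both nonzero in some row. Each cluster
is therefore connected. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:innov}.}
The kernel of $\sum_{j\ne k}Q_j$ has dimension
$\iota_k=\dim\sum_j\calS_j-\dim\sum_{j\ne k}\calS_j$. On this kernel, $Q_k$ is
the identity and $Q_l$ vanishes for $l\ne k$. So $\|Q_k-tQ_l\|_F^2\ge\iota_k$
for all $t$, and $\zeta\ge\min_k\iota_k/\|Q_k\|_F$. In case (a), use
$\|Q_k\|_F\le\sqrt r$. In case (b), $\iota_k=r-s$ and $\Sigma S=mS$. The matrix
$W_k^TW_k=U_k^T\Sigma^{-1}U_k$ then has $s$ eigenvalues equal to $1/m$, and its
other eigenvalues are at most one. Hence $\|Q_k\|_F^2\le s/m^2+r-s$. In both
cases \eqref{eq:exact} holds. \qed

\section{Proof of the Intermediate Result}\label{app:b}
\noindent\textbf{Proof of Lemma~\ref{lem:gap}.}
We keep the notation $X,R$ from the proof of Theorem~\ref{thm:exact}, and let
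$x_i=W_{k_i}g_i$ be the columns of $X$. Relabel the points so that $1,2$ lie in
cluster $k$ and $3,4$ lie in cluster $l$. We need a lower bound on $n\E Z$,
where $Z=|R_{12}|+|R_{34}|-2|R_{13}|\ge-2$.

Let $\calG'$ be the event that in every cluster the sum of $g_ig_i^T$ over $i>4$
has its eigenvalues in $[n/2,2n]$. By (F2), its complement has probability at
most $2M_2^{-5}$. So it is enough to prove the bound conditionally on each value
of $(g_i)_{i>4}$ in $\calG'$. From now on $\E$ is the expectation over
$g_1,\dots,g_4$. Since $\sum_jW_jW_j^T=I$,
\begin{equation}\label{eq:K}
K=\Big(\sum_{i>4}x_ix_i^T\Big)^{-1}\quad\text{satisfies}\quad
\tfrac12I\preceq nK\preceq2I .
\end{equation}

Let $\Gamma\succeq0$ be the $4\times4$ matrix with entries
$\Gamma_{ij}=x_i^TKx_j=g_i^TH_{k_ik_j}g_j$, where $H_{ab}=W_a^TKW_b$. By the
Woodbury identity, the leading $4\times4$ block of $R=X^T(XX^T)^{-1}X$ equals
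$I-(I+\Gamma)^{-1}$. We have $\|H_{ab}\|\le2/n$ and $\|H_{ab}\|_F^2\le4r/n^2$.
The matrix $\E\Gamma$ is diagonal with entries $t_{k_i}$, where
$t_a=\tr H_{aa}\in[0,1]$. By (F4), the matrix $Y=\Gamma-\E\Gamma$ satisfies
$\E\|Y\|_F^2\le128r/n^2\le C'/n$. With the diagonal matrix
$J=(I+\E\Gamma)^{-1}$, the resolvent identity gives
\[
(I+\Gamma)^{-1}=J-JYJ+JY(I+\Gamma)^{-1}YJ .
\]
The last term has norm at most $\|Y\|_F^2$. So for distinct $i,j\le4$,
\[
\E\Big|R_{ij}-\frac{\Gamma_{ij}}{(1+t_{k_i})(1+t_{k_j})}\Big|\le\frac{C'}n .
\]
Write $H=H_{k_ik_j}$. By (F4), $\E|\Gamma_{ij}|=\omega\,\E\|Hg_j\|$. The variable
$\|Hg_j\|$ has second moment $\|H\|_F^2$. By (F1), its standard deviation is at
most $C'\|H\|$. Hence $\E\|Hg_j\|$ is within $C'/n$ of $\|H\|_F$.

Define the positive semidefinite matrices
$P_a=n(1+t_a)^{-2}K^{1/2}Q_aK^{1/2}$. Since
$\|H_{ab}\|_F^2=\tr(Q_aKQ_bK)$, the estimates above say that
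$\big|n\E|R_{ij}|-\omega\langle P_{k_i},P_{k_j}\rangle^{1/2}\big|\le C'$.
Therefore
\[
n\E Z\ge\omega\Big(\|P_k\|_F+\|P_l\|_F-2\langle P_k,P_l\rangle^{1/2}\Big)-C'.
\]
Let $\rho=\langle P_k,P_l\rangle/(\|P_k\|_F\|P_l\|_F)\in[0,1]$. By the
arithmetic--geometric mean inequality and $1-\sqrt\rho\ge(1-\rho^2)/4$, the
expression in parentheses is at least
\[
(\|P_k\|_F+\|P_l\|_F)(1-\sqrt\rho)\ge\frac{\|P_k\|_F(1-\rho^2)}4
=\min_t\frac{\|P_k-tP_l\|_F^2}{4\|P_k\|_F}.
\]
By \eqref{eq:K} and $0\le t_k\le1$, we have $\|P_k\|_F\le2\|Q_k\|_F$ and
$\min_t\|P_k-tP_l\|_F\ge\frac18\min_t\|Q_k-tQ_l\|_F$. The last display is thus
at least $\zeta/512$, and $n\E Z\ge\omega\zeta/512-C'$. \qed

\end{document}
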